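# Spin-Glass Structure and Chaotic Dependence of Optimal Pinning in Quenched Random Networks of Large Mean Degree

Claude

*Autonomous unpublished manuscript*

**Abstract—** Under the annealed approximation, the optimal pinning set of a network can reorganize abruptly at isolated values of the budget. We prove that in the actual (quenched) network it reorganizes throughout the range of budgets. We consider random networks with independent edges, finitely many expected-degree layers, a large fixed mean degree $d$, and $N\to\infty$ nodes. For all but finitely many pinned fractions $p$, the optimal smallest eigenvalue of the grounded Laplacian is $d\ell(p)+\sqrt d\,\Lambda(p)+O(d^{1/3})$. Here $d\ell(p)$ is the annealed value, and $\Lambda(p)>0$ is given by a Parisi formula. On any compact interval of such fractions, changing $p$ by an amount of order $d^{-1/12}$ forces at least $\delta N$ nodes to change status, with $\delta>0$ independent of $d$. Consequently, the best possible node ranking loses $\Theta(\sqrt d)$ on average over these budgets. The main step is to show that Sherrington–Kirkpatrick ground states depend discontinuously on the magnetization.

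**Index Terms—** Pinning control, grounded Laplacian, chaotic dependence, quenched networks, spin glasses.

## I. Introduction

Pinning control drives a network to a common trajectory by applying feedback to a subset of its nodes. Its effectiveness is measured by the smallest eigenvalue of the grounded Laplacian [2]. Maximizing this eigenvalue is NP-hard [3], so driver nodes are usually taken from a centrality ranking or added greedily. Spectral bounds are available, also for random graphs [2], [4], but they do not describe the optimal sets.

Liu, Fan, Pan and Lü [1] replaced the adjacency matrix by its expectation. They found that good pinning sets combine low-degree layers with hubs, and that a small change of budget can reshape the optimum. They called this effect *chaotic dependence* and left the theory for quenched networks open. In the annealed model, nodes of equal degree are interchangeable, so a reorganization is forced only when the degree layers change roles. That model cannot tell whether the true optimum is stable in between.

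Here we answer this question for random networks with independent edges, finitely many expected-degree layers and large mean degree, at budgets proportional to the network size. The annealed theory fixes how many nodes to pin in each layer and, outside finitely many pinned fractions, leaves one layer partly pinned. We show that choosing the nodes of this layer is a Sherrington–Kirkpatrick (SK) ground-state problem, whose magnetization is set by the budget. This gives the optimum to second order (Theorem 1). We then prove that the optimal set is chaotic near every such budget (Theorem 2), even in Erdős–Rényi networks, which have a single layer.

The passage from sparse graphs to spin glasses follows work on the values of extremal cuts [5]–[7]. Chaos with respect to a magnetic field was predicted by Kondor [8] and by Franz and Ney-Nifle [9]. Rigorous results at positive temperature cover spherical models [10] and, under additional hypotheses, Ising models with random fields [11]. Chen, Handschy and Lerman [12] proved ground-state chaos under resampling of the disorder, and raised chaos in a uniform field among their open questions. In our problem the network is not resampled, and the two budgets have different Parisi order parameters. We avoid comparing these parameters by comparing two susceptibilities instead.

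Section II states and proves the results. Section III discusses their meaning, and Section IV lists what remains open.

## II. Theoretical Results

### A. Preliminaries and Problem Formulation

#### 1) Quenched Network Model

Fix weights $0<w_1<\dots<w_Q$ and fractions $\pi_k>0$ with $\sum_k\pi_k=\sum_k\pi_kw_k=1$. The node set $V$ is divided into layers $V_k$ of size $\pi_kN+O(1)$. Distinct nodes $i\in V_k$ and $j\in V_l$ are joined independently with probability
$$\bar A_{ij}=d\,w_kw_l/N .$$
Nodes of $V_k$ have expected degree $dw_k+o(1)$. Up to negligible terms, $\bar A$ is the annealed adjacency matrix of [1].

Let $A$ and $\mathcal L$ be the adjacency matrix and the Laplacian of the sampled network. For a pinning set $P$ with free set $F=V\setminus P$, let $\lambda(P)$ be the smallest eigenvalue of the principal submatrix $\mathcal L_F$. Define
$$\lambda^*(c)=\max_{|P|=c}\lambda(P),\qquad \operatorname{gap}(P)=\lambda^*(|P|)-\lambda(P).$$
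The Hamming distance $d_{\rm hm}(P,P')$ is the size of the symmetric difference. "With high probability" (w.h.p.) refers to $N\to\infty$ with $d$ fixed.

#### 2) The Annealed Solution

Put $g_k(\ell)=w_k^2/(w_k-\ell)$ if $w_k>\ell$, and $g_k(\ell)=\infty$ otherwise. If $x_kN$ nodes of $V_k$ are free, the characteristic equation of [1] for the annealed eigenvalue $d\ell$ reads
$$\sum_k x_kg_k(\ell)=1\qquad(0\cdot\infty=0).\tag{1}$$

We call $p\in(0,1)$ *regular* if (1) has a solution with $\ell>0$ and $\sum_kx_k=1-p$ of the following form:

- One *marginal layer* $K$ has $0<x_K<\pi_K$.
- The layers in a set $S$ have $x_k=\pi_k$ and $g_k(\ell)<g_K(\ell)$.
- The remaining *outer layers* have $x_k=0$ and $g_k(\ell)>g_K(\ell)$.

**Lemma 1.** *All but finitely many $p$ are regular, and the regular values form an open set. On this set $(\ell,S,K)$ is unique, $S$ and $K$ are locally constant, and $\ell$ is smooth.*

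*Proof.* Let $\nu(\ell)$ be the maximum of $\sum_k x_k$ subject to $0\le x_k\le\pi_k$ and $\sum_k x_kg_k(\ell)\le1$. Equivalently, it is the maximum of $\sum_k\min\{\pi_k,\,y_k(w_k-\ell)_+/w_k^2\}$ over probability vectors $y$. Thus $\nu$ is continuous and nonincreasing, with $\nu(0)=1$ and $\nu(w_Q)=0$.

Choose $\ell$ with $\nu(\ell)=1-p$. The maximum is attained by filling the layers in increasing order of $g_k$. If $1-p$ is not a sum of some of the $\pi_k$, exactly one layer is partly filled, and (1) holds. Two finite costs $g_j,g_k$ coincide only at $\ell=w_jw_k/(w_j+w_k)$. So only finitely many $p$ fail to be regular.

The implicit function theorem applied to (1) gives openness, local constancy and smoothness. It also shows that $\nu$ is strictly decreasing near $\ell$, which gives uniqueness. ∎

Since $w^2/(w-\ell)$ is convex in $w>\ell$, the outer layers consist of lowest and highest degrees, as in [1]. In contrast to Theorem 1 of [1], which we do not use, the marginal layer can lie at the low end. An example is $w=(1/2,11/2)$, $\pi=(0.9,0.1)$, $p=0.88$.

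#### 3) The Spin Glass on the Marginal Layer

Let $n=|V_K|$. For $\sigma\in\{\pm1\}^{V_K}$ and $\theta=(h,b)\in\mathbb R\times\mathbb R^{Q-1}$, define
$$H_\theta(\sigma)=\frac1{\sqrt n}\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_i(h+b\cdot z_i)\sigma_i .$$
All $J_{ij}$ and all coordinates of the $z_i$ are independent standard normal variables. The overlap of two configurations is $R(\sigma,\sigma')=n^{-1}\sum_i\sigma_i\sigma_i'$. Write $Y_\theta=h+b\cdot z$ for a single standard normal vector $z$, so that $\mathbb EY_\theta^2=|\theta|^2$. The letter $\xi$ denotes a standard normal variable.

Let $\mathcal U$ be the set of nonnegative, nondecreasing, right-continuous functions on $[0,1)$ with finitely many values. For $\gamma\in\mathcal U$, let $\Phi=\Phi_\gamma$ solve
$$\partial_s\Phi=-\tfrac12\big(\Phi''+\gamma(s)(\Phi')^2\big),\qquad \Phi(1,x)=|x|,\tag{2}$$
where primes denote derivatives in $x$. The Parisi formula for the ground state is
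$$M(\theta):=\lim_{n\to\infty}\frac1n\mathbb E\max_\sigma H_\theta(\sigma)=\inf_{\gamma\in\mathcal U}\mathcal P_\theta(\gamma),\tag{3}$$
$$\mathcal P_\theta(\gamma)=\mathbb E\,\Phi_\gamma(0,Y_\theta)-\frac12\int_0^1s\gamma(s)\,ds .$$
See [14] for $b=0$. In general, (3) follows from the formula at inverse temperature $\beta$ [13, Ch. 14]. That formula restricts to $\gamma\le\beta$ and uses the terminal value $\beta^{-1}\log(2\cosh\beta x)$. The change of terminal value alters $\Phi$ by at most $\beta^{-1}\log 2$, so one may let $\beta\to\infty$.

For regular $p$, put $\varphi_k=w_k/(w_k-\ell)$ for $k\in S\cup\{K\}$, and $\varphi_k=0$ for outer layers. Define
$$m=\frac{2x_K}{\pi_K}-1,\qquad b_k=\sqrt{\frac{\pi_kw_k}{\pi_Kw_K}}\Big(1-\frac{2\varphi_k}{\varphi_K}\Big)\quad(k\ne K),$$
$$Z=\sum_kx_k\varphi_k^2,\qquad \kappa=\tfrac12\sqrt{\pi_K}\,w_K\varphi_K^2,$$
and
$$e(p)=\min_{h\in\mathbb R}\,[M(h,b)-hm],\qquad \Lambda(p)=\frac{\kappa\pi_K}{Z}\,e(p).\tag{4}$$
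Since $M(h,b)\ge\max\{|h|,M(0)\}$ and $|m|<1$, the minimum exists and $e(p)\ge(1-|m|)M(0)>0$.

### B. Optimal Pinning and Its Chaotic Dependence

Fix a compact interval $I$ of regular values, of positive length. The positive constants $C,\eta,d_0$ depend only on $(w,\pi,I)$ unless stated otherwise, and may change from line to line.

**Theorem 1** (Quenched optimum). *For every fixed $d\ge d_0$, w.h.p. the following holds for all budgets $c$ with $p=c/N\in I$:*
$$\big|\lambda^*(c)-d\,\ell(p)-\sqrt d\,\Lambda(p)\big|\le Cd^{1/3}.$$
*Moreover, apart from at most $Cd^{-2/3}N$ nodes, every optimal set contains the outer layers and avoids the layers in $S$.*

**Theorem 2** (Chaotic dependence). *There is $\delta>0$, depending only on $(w,\pi,I)$, such that for every fixed $d\ge d_0$ the following holds w.h.p. If $P$ and $P'$ have pinned fractions $p,p'\in I$ and $d_{\rm hm}(P,P')\le\delta N$, then*
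$$\operatorname{gap}(P)+\operatorname{gap}(P')\ge\eta\,(p-p')^2\sqrt d-Cd^{1/3}.\tag{5}$$

The essential point is that $\delta$ depends neither on $d$ nor on $|p-p'|$.

**Corollary 1.** *For every fixed $d\ge d_0$, w.h.p. the following hold for budgets in $NI$ and for every choice of optimal sets $P_c^*$.*

1. *If $|c-c'|\ge Cd^{-1/12}N$, then $d_{\rm hm}(P_c^*,P_{c'}^*)>\delta N$.*
2. *The average of $d_{\rm hm}(P_c^*,P_{c+1}^*)$ over $c$ is at least $\eta d^{1/12}$.*
3. *For every ranking of the nodes and every $t>0$, the top-$c$ set has gap at most $t\sqrt d$ for at most $C(\sqrt t+d^{-1/12})N$ budgets. Its average gap is therefore at least $\eta\sqrt d$. Conversely, some ranking has gap at most $C\sqrt d$ at all these budgets.*

For an Erdős–Rényi network, $Q=1$, every $p\in(0,1)$ is regular, and
$$\ell(p)=p,\qquad\Lambda(p)=\frac{\min_h[M(h)-h(1-2p)]}{2(1-p)}.$$
In particular, $\Lambda(1/2)$ is the SK ground-state constant $M(0)\approx0.7632$.

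The proofs occupy the rest of this section. Section II-C1 collects properties of the Parisi functional. Section II-C2 proves chaos for the spin glass. Section II-C3 reduces the pinning problem to the spin glass, and Section II-D combines these steps.

### C. Some Useful Properties

#### 1) The Parisi Functional

Write $u=\Phi'$, and let
$$dX_s=\gamma(s)u(s,X_s)\,ds+dW_s,\qquad X_0=Y_\theta,$$
where the Brownian motion $W$ is independent of $z$. We use the following standard facts [12, Sec. 2.1].

- **(F1)** $\Phi_\gamma(s,x)$ is even and 1-Lipschitz in $x$, jointly convex in $(\gamma,x)$, and Lipschitz in $\gamma$ for the $L^1$ norm.
- **(F2)** If $\gamma(s)\le4(1-s)^{-2}$ for all $s$, then $\Phi''$ and $\Phi'''$ are bounded on $[0,s_1]\times\mathbb R$ by a constant depending only on $s_1<1$.
- **(F3)** $u(s,X_s)$ is a martingale. The function $v(s)=\mathbb E\,u(s,X_s)^2\le1$ has derivative $\mathbb E\,\Phi''(s,X_s)^2$.

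**Lemma 2.** *Let $\gamma\in\mathcal U$.*

*(a) For $x>0$ and $s<1$, we have $u(s,x)\ge\mathbb P(|\xi|\sqrt{1-s}<x)$.*

*(b) For $1/2\le s<1$, the conditional density of $X_s$ given $z$ is at most $1$.*

*Proof.* (a) Start $X$ from $x$ at time $s$, and stop it when it reaches $0$. The stopped martingale $u(t,X_t)$ is nonnegative. It tends to $1$ on paths that stay positive up to time $1$. The drift is nonnegative while $X>0$, so these paths include all those on which $x+W_t-W_s$ stays positive. The reflection principle gives the claim.

(b) For $t\le s$, write $W_t$ as $(t/s)W_s$ plus an independent Brownian bridge. Condition on the bridge and on $z$. The derivative $D_t=\partial X_t/\partial W_s$ satisfies $D_0=0$ and $\dot D_t=1/s+\gamma\Phi''D_t$, so $D_s\ge1$. Hence the density of $X_s$ is at most $(2\pi s)^{-1/2}\le1$. ∎

Let $\mathcal U_j\subset\mathcal U$ consist of the functions that are constant on the cells of the grid $2^{-j}\mathbb Z$. We call a minimizer of $\mathcal P_\theta$ on $\mathcal U_j$ a *grid minimizer*.

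**Lemma 3.** *Grid minimizers exist, and their values tend to $M(\theta)$ as $j\to\infty$. Each satisfies $\gamma(s)\le4(1-s)^{-2}$. At every grid point $t$ it also satisfies*
$$\int_t^1(v(s)-s)\,ds\ge0,\tag{6}$$
*with equality if $\gamma$ jumps at $t$, where $\gamma(0-)=0$.*

*Proof.* Comparison with the terminal values $\pm x$ gives $\Phi(0,x)\ge|x|+\frac12\int\gamma$. Hence
$$\mathcal P_\theta(\gamma)\ge\mathbb E|Y_\theta|+\tfrac12\int_0^1(1-s)\gamma(s)\,ds,$$
whereas $\mathcal P_\theta(0)\le\mathbb E|Y_\theta|+1$. So a minimizer exists and has $\int(1-s)\gamma\le2$. Monotonicity of $\gamma$ gives the pointwise bound. Convergence of the values follows from (3) and (F1).

Differentiate (2) in the direction $\mathbf 1_{[t,1)}$ and apply the Feynman–Kac formula. This shows that the directional derivative of $\mathcal P_\theta$ is half the integral in (6). The direction is always feasible, and its negative is feasible at a jump. ∎

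#### 2) Two Susceptibilities

We first show that the ground state always has a nonzero linear response to the uniform field.

**Lemma 4.** *(a) $M$ is convex, and $\nabla M$ is Lipschitz with an absolute constant $C_0$.*

*(b) For every $h_0$ there is $\eta_0>0$ such that*
$$\partial_hM(h,b)-\partial_hM(h',b)\ge\eta_0(h-h')$$
*whenever $-h_0\le h'\le h\le h_0$ and $|b|\le h_0$.*

*Proof.* (a) $M$ is a limit of convex functions. Insert a grid minimizer for $\theta$ into (3) at $\theta\pm\varepsilon$, use (F2), and refine the grid. This gives
$$M(\theta+\varepsilon)+M(\theta-\varepsilon)-2M(\theta)\le C_0|\varepsilon|^2 .$$
Together with convexity, this proves (a).

(b) By (a) and the symmetry $h\mapsto-h$, it suffices to prove
$$M(h+y,b)+M(h-y,b)-2M(h,b)\ge\eta_0y^2\tag{7}$$
for each $h\in(0,h_0]$ and all sufficiently small $y>0$. Put
$$t_0=\tfrac14\,\mathbb P(|\xi|<h/2)^2,\qquad a=(|b|^2+t_0)^{1/2}.$$
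Both $a$ and $h/a$ are bounded in terms of $h_0$. Take $y<\min\{h,a\}/2$, and let $\gamma_\pm\in\mathcal U_j$ be grid minimizers for $(h\pm y,b)$.

We claim that both minimizers vanish on $[0,t_0)$ when $2^{-j}\le t_0$. In either case $X_0\ge h/2$ with probability at least $1/2$, so Lemma 2(a) gives $v(0)\ge2t_0$. Let $t$ be the first jump, if there is one. Equality in (6) at $t$ and inequality at the next grid point give $\int_t^{t+2^{-j}}(v(s)-s)\,ds\le0$. Since $v$ is nondecreasing, $t+2^{-j}\ge2t_0$. This proves the claim.

Let $\gamma_0=(\gamma_++\gamma_-)/2$, and let $\Phi_+,\Phi_-,\Phi_0$ be the three solutions of (2) at time $t_0$. By joint convexity,
$$D(x):=\Phi_+(x+y)+\Phi_-(x-y)-2\Phi_0(x)\ge0 .$$
On $[0,t_0)$ all three equations are the heat equation. With $\varrho$ the $N(h,a^2)$ density, it follows that
$$\mathcal P_{(h+y,b)}(\gamma_+)+\mathcal P_{(h-y,b)}(\gamma_-)-2\mathcal P_{(h,b)}(\gamma_0)=\int D\varrho\,dx .\tag{8}$$

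The three solutions are even, $\Phi_-$ is convex, and $2\Phi_0\le\Phi_++\Phi_-$. Therefore
$$D(x)+D(-x)\ge\Phi_+(x+y)+\Phi_+(x-y)-2\Phi_+(x).$$
The integral of the right side over $[-a,a]$ equals
$$\int_{-y}^y(y-|t|)\big[\Phi_+'(a+t)+\Phi_+'(a-t)\big]dt\ \ge\ 2y^2\,\mathbb P(|\xi|<a/2),$$
by Lemma 2(a). Using the minimum of $\varrho$ on $[-a,a]$, we obtain
$$\int D\varrho\,dx\ge y^2\,\frac{\mathbb P(|\xi|<a/2)}{a\sqrt{2\pi}}\,e^{-(1+h/a)^2/2}\ge\eta_0y^2 .$$
Since $\mathcal P_{(h,b)}(\gamma_0)\ge M(h,b)$, letting $j\to\infty$ in (8) proves (7). ∎

In contrast, two configurations that must stay close can hardly respond to a difference between their fields.

**Lemma 5.** *Let $\delta_1\le1/4$ be a power of $1/2$. There is $\varepsilon_1>0$, depending only on $\delta_1$, such that for all $\theta$ and all $|\varepsilon|\le\varepsilon_1$,*
$$\limsup_{n\to\infty}\frac1n\mathbb E\max_{R(\sigma,\sigma')\ge1-\delta_1}\big[H_{\theta+\varepsilon}(\sigma)+H_{\theta-\varepsilon}(\sigma')\big]\le2M(\theta)+10\,\delta_1^{1/5}|\varepsilon|^2 .\tag{9}$$

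*Proof.* Let $\gamma\in\mathcal U_j$ be a grid minimizer for $\theta$, with $2^{-j}\le\delta_1$.

*Step 1: a time at which the curvature is small.* By (6) at $t=1-4\delta_1$, we have $\int_t^1(1-v)\le8\delta_1^2$. Since $v$ is nondecreasing, $1-v(1-2\delta_1)\le4\delta_1$. By (F3), some $q_0\in[1-2\delta_1,1-\delta_1]$ satisfies
$$\mathbb E\,\Phi''(q_0,X_{q_0})^2\le4 .$$

We bound $\mathbb E[Y_\varepsilon^2\Phi''(q_0,X_{q_0})]$ by splitting at $|X_{q_0}|=r$. On $\{|X_{q_0}|\le r\}$, use Cauchy–Schwarz, Lemma 2(b) and $\mathbb EY_\varepsilon^4\le3|\varepsilon|^4$. This part is at most $2\sqrt{6r}\,|\varepsilon|^2$. By both parts of Lemma 2, the other part is at most
$$|\varepsilon|^2\int_{|x|>r}\Phi''(q_0,x)\,dx=2|\varepsilon|^2\big(1-u(q_0,r)\big)\le4\delta_1r^{-2}|\varepsilon|^2 .$$
Taking $r=\delta_1^{2/5}$ yields
$$\mathbb E\big[Y_\varepsilon^2\,\Phi''(q_0,X_{q_0})\big]\le9\,\delta_1^{1/5}|\varepsilon|^2.\tag{10}$$

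*Step 2: the two-replica bound.* Let $T_{s,t}\psi$ be the solution at time $s$ of the equation in (2), with value $\psi$ at time $t$. On an interval where $\gamma$ equals a constant $g$,
$$T_{s,t}\psi(x)=g^{-1}\log\mathbb E\exp\big(g\,\psi(x+\sqrt{t-s}\,\xi)\big),$$
read as an expectation when $g=0$. Thus $T_{s,t}$ is monotone and convex, and it commutes with translations. Put
$$\psi_{q,y}(x)=\tfrac12\big[\Phi(q,x+y)+\Phi(q,x-y)\big].$$

The Guerra–Talagrand bound ([13, Ch. 14–15]; see [11] for two different fields) gives, for each attainable $q\in[0,1]$,
$$\frac1n\mathbb E\max_{R(\sigma,\sigma')=q}\big[H_{\theta+\varepsilon}(\sigma)+H_{\theta-\varepsilon}(\sigma')\big]\le2\,\mathbb E\,(T_{0,q}\psi_{q,Y_\varepsilon})(Y_\theta)-\int_0^1s\gamma(s)\,ds.\tag{11}$$
This is the standard choice of parameters, with Lagrange multiplier zero. The replicas share their Gaussian increments on $[0,q)$, with order parameter $\gamma/2$. They have independent increments on $[q,1)$, with order parameter $\gamma$. The fields enter only through the starting point, and zero temperature is reached as in (3).

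For $q\ge q_0$, convexity and translation invariance give $T_{q_0,q}\psi_{q,y}\le\psi_{q_0,y}$. We may therefore replace $q$ by $q_0$ on the right of (11). There are at most $n+1$ values of $q$. By Gaussian concentration, the resulting expression also bounds the left side of (9).

*Step 3: expansion in $\varepsilon$.* Write $\psi_{q_0,y}=\Phi(q_0,\cdot)+\chi_y$. By (F1) and (F2),
$$0\le\chi_y(x)\le\min\big\{|y|,\ \tfrac12y^2\Phi''(q_0,x)+C_1|y|^3\big\},$$
where $C_1$ depends only on $\delta_1$.

On an interval where $\gamma=g$, the transition kernel of $X$ is the Gaussian kernel tilted by $e^{g\Phi}$. Hence on such an interval, for bounded $\chi$,
$$T_{s,t}\big(\Phi(t,\cdot)+\chi\big)(x)-\Phi(s,x)=g^{-1}\log\mathbb E\big[e^{g\chi(X_t)}\mid X_s=x\big].$$
On $[0,q_0]$ we have $g\le\Gamma:=4\delta_1^{-2}$. By Jensen's inequality, replacing $g$ by $\Gamma$ can only increase the right side. Iterating over the intervals gives
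$$(T_{0,q_0}\psi_{q_0,y})(x)-\Phi(0,x)\le\Gamma^{-1}\log\mathbb E_x\,e^{\Gamma\chi_y(X_{q_0})}\le e^{\Gamma|y|}\,\mathbb E_x\,\chi_y(X_{q_0}),$$
where $\mathbb E_x$ means that $X_0=x$.

Now average over $(x,y)=(Y_\theta,Y_\varepsilon)$, and use (10) and (F2). For $|\varepsilon|\le1$, the left side of (9) is at most
$$2\mathcal P_\theta(\gamma)+9\delta_1^{1/5}|\varepsilon|^2+C_2|\varepsilon|^3,$$
where $C_2$ depends only on $\delta_1$. Let $j\to\infty$, and take $\varepsilon_1=\min\{1,\delta_1^{1/5}/C_2\}$. ∎

Lemmas 4 and 5 with $b=0$ already give a form of field chaos for the SK model. For two distinct and sufficiently close fields in a bounded range, the ground states w.h.p. have overlap below $1-\delta_1$, where $\delta_1$ depends only on the range.

For pinning we need the version with fixed magnetization. Let $\Sigma_p$ be the set of configurations with exactly $\lfloor x_KN\rfloor$ positive spins. Their magnetization $n^{-1}\sum_i\sigma_i$ tends to $m$. From now on, primes on $m,b,h,\theta,\kappa,Z$ refer to a second pinned fraction $p'$.

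**Proposition 1.** *(a) For $p\in I$, we have $n^{-1}\mathbb E\max_{\sigma\in\Sigma_p}H_{(0,b)}(\sigma)\to e(p)$.*

*(b) There are $\delta_1,\varepsilon_0,\eta>0$ such that for $p,p'\in I$ with $|p-p'|\le\varepsilon_0$,*
$$\limsup_{n\to\infty}\frac1n\mathbb E\max\big[H_{(0,b)}(\sigma)+H_{(0,b')}(\sigma')\big]\le e(p)+e(p')-\eta(p-p')^2 .$$
*The maximum is over $\sigma\in\Sigma_p$ and $\sigma'\in\Sigma_{p'}$ with $R(\sigma,\sigma')\ge1-\delta_1$.*

*Proof.* Let $h$ attain the minimum in (4), and put $\theta=(h,b)$. Then $\partial_hM(\theta)=m$. Also $(1-|m|)|h|\le M(0,b)$, so $h$ is bounded on $I$.

(a) The upper bound follows by dropping the constraint from $\max_{\Sigma_p}H_\theta$. For the lower bound, let $\sigma$ maximize $H_\theta$. For every real $t$,
$$\max H_{(h+t,b)}\ge\max H_\theta+t\sum_i\sigma_i .$$
Gaussian concentration and the differentiability of $M$ imply that $n^{-1}\sum_i\sigma_i\to m$ in probability. So flipping $o(n)$ spins moves $\sigma$ into $\Sigma_p$. This changes the energy by $o(n)$, because $\|J\|=O(\sqrt n)$ and $\sum_i|z_i|^2=O(n)$ w.h.p. Concentration then gives convergence of the expectation.

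(b) We have $|m-m'|=2|p-p'|/\pi_K$ and, by Lemma 1, $|b-b'|\le C|p-p'|$. Lemma 4 gives
$$\eta_0|h-h'|\le|m-m'|+C_0|b-b'|.$$
Thus $|\theta-\theta'|\le C|p-p'|$.

Let $\bar\theta=(\theta+\theta')/2$. A convex function with $C_0$-Lipschitz gradient satisfies
$$M(\theta)\ge M(\bar\theta)+\nabla M(\bar\theta)\cdot(\theta-\bar\theta)+\frac{|\nabla M(\theta)-\nabla M(\bar\theta)|^2}{2C_0}.$$
Adding the same inequality for $\theta'$ yields
$$M(\theta)+M(\theta')-2M(\bar\theta)\ge\frac{(m-m')^2}{4C_0}.$$

Apply Lemma 5 at $\bar\theta$ with $\varepsilon=(\theta-\theta')/2$, and subtract $hm+h'm'$. The limit superior in (b) is then at most
$$e(p)+e(p')-\Big(\frac1{C_0\pi_K^2}-C\delta_1^{1/5}\Big)(p-p')^2 .$$
Here $C$ does not depend on $\delta_1$. First choose $\delta_1$ so that the bracket is positive. Then choose $\varepsilon_0\le\pi_K\delta_1/3$ small enough that $|\varepsilon|\le\varepsilon_1$. ∎

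#### 3) From the Network to the Spin Glass

For $\sigma\in\Sigma_p$, let $P^\sigma$ consist of the outer layers and the nodes of $V_K$ with $\sigma_i=-1$. Let the vector $f^\sigma$ vanish on $P^\sigma$ and equal $\varphi_k$ on the other nodes of $V_k$. Define
$$\Xi(f)=f^\top(\mathcal L-\mathbb E\mathcal L)f=\sum_{i<j}(A_{ij}-\bar A_{ij})(f_i-f_j)^2 .$$

**Lemma 6.** *For fixed $d\ge d_0$, w.h.p. the following hold for all $p\in I$ and all budgets $c$ with $|c-pN|\le N/d$.*

*(a) For every $P$ of size $c$, there is $\sigma\in\Sigma_p$ with*
$$\lambda(P)\le d\ell+\frac{\Xi(f^\sigma)}{ZN}+C-\eta d\,\frac{d_{\rm hm}(P,P^\sigma)}N .$$

*(b) The optimum satisfies*
$$\lambda^*(c)\ge d\ell+\max_{\sigma\in\Sigma_p}\frac{\Xi(f^\sigma)}{ZN}-Cd^{1/3}.$$

*(c) There is one ranking, independent of $c$, whose top-$c$ set has gap at most $C\sqrt d$.*

*Proof.* Set $\bar A_{ii}=0$. By Bernstein's inequality and a union bound over $4^N$ pairs, w.h.p.
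$$\Big|\sum_{i\in U,\,j\in U'}(A-\bar A)_{ij}\Big|\le C\big(\sqrt{d|U|N}+N\big)\qquad\text{for all }U,U'\subset V .$$
With squares taken entrywise,
$$\Xi(f)-\Xi(\tilde f)=(f^2-\tilde f^2)^\top(A-\bar A)\mathbf 1-(f-\tilde f)^\top(A-\bar A)(f+\tilde f).$$
Suppose that $f$ and $\tilde f$ have entries bounded by $C$ and differ on at most $\tau N$ nodes. A bilinear form on a product of boxes attains its extremes at vertices, so
$$|\Xi(f)-\Xi(\tilde f)|\le C(\sqrt{d\tau}+1)N,\qquad|\Xi(f)|\le C\sqrt d\,N.\tag{12}$$
If $\mathbf w$ is the vector of node weights, then in operator norm
$$\mathbb E\mathcal L=d\big(\operatorname{diag}\mathbf w-\mathbf w\mathbf w^\top/N\big)+o(1).\tag{13}$$
For a free set $F$, write $y_k=|F\cap V_k|/N$.

(a) We have $g_k=\sup_{t>0}[2w_kt-(w_k-\ell)t^2]$. For $k\in S\cup\{K\}$, let $t_k=\varphi_k$, which attains the supremum. For outer layers, choose $t_k>0$ so that the bracket is at least $g_K+\eta$. By compactness of $I$, we can take all $t_k$ in $[\eta,C]$. Denote the resulting values of the bracket by $\tilde g_k$.

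Let $f$ equal $t_k$ on $F\cap V_k$ and vanish on $P$. Use (13), the inequality $-s^2\le1-2s$, and (1). Up to $o(1)$,
$$\begin{aligned}\frac{f^\top(\mathbb E\mathcal L-d\ell)f}{dN}&=\sum_ky_k(w_k-\ell)t_k^2-\Big(\sum_ky_kw_kt_k\Big)^2\\&\le1-\sum_ky_k\tilde g_k\\&=\sum_{k\ne K}(x_k-y_k)(\tilde g_k-g_K)+O(1/d).\end{aligned}$$
By regularity, this is at most $-\eta\mu+C/d$, where $\mu=\sum_{k\ne K}|x_k-y_k|$.

Since $|y_K-x_K|\le\mu+1/d$, some $\sigma\in\Sigma_p$ satisfies
$$\tau:=d_{\rm hm}(P,P^\sigma)/N\le2\mu+2/d .$$
The vectors $f$ and $f^\sigma$ differ only on these $\tau N$ nodes. The Rayleigh principle and (12) give
$$(\lambda(P)-d\ell)\,|f|^2\le\Xi(f^\sigma)+N\big(-\eta d\tau+C\sqrt{d\tau}+C\big).$$
The ratio $|f|^2/N$ lies in $[\eta,C]$ and equals $Z+O(\tau)+o(1)$. By (12), replacing $\Xi(f^\sigma)/|f|^2$ with $\Xi(f^\sigma)/(ZN)$ costs $O(\tau\sqrt d)+o(1)$. For large $d$, this error and the term $C\sqrt{d\tau}$ are absorbed by adjusting $\eta$ and $C$. This proves (a).

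(b) Let $B$ be the set of nodes whose degree differs from its expectation by more than $d^{2/3}$. Chernoff's bound gives $\mathbb E|B|\le2Ne^{-\eta d^{1/3}}$, and the Efron–Stein inequality gives $\operatorname{Var}|B|\le CdN$. So $|B|\le N/d^2$ w.h.p.

We use the following consequence of [15, Thm. 1.1]. Put $\bar d=N\max\bar A_{ij}$. W.h.p., if the edges at any set of at most $10N/\bar d$ nodes are deleted, and the remaining degrees are at most $d'$, then the new adjacency matrix is within $C(\sqrt{\bar d}+\sqrt{d'})$ of $\bar A$ in operator norm. Applying this to $B$ gives
$$\|(\mathcal L-\mathbb E\mathcal L)_F\|\le Cd^{2/3}\qquad\text{whenever }F\cap B=\emptyset.\tag{14}$$

Call $F$ *admissible* if it avoids $B$ and the outer layers, and $|y_k-x_k|\le3/d$ for all $k$. For such a set, let $f$ equal $\varphi_k$ on $F\cap V_k$ and vanish elsewhere. We have $\sum_kx_kw_k\varphi_k=1$ and $w_k(\varphi_k-1)=\ell\varphi_k$. So (13) shows that every entry of $(\mathbb E\mathcal L)_Ff-d\ell f$ is $O(1)$. By (12) and (14), the Rayleigh quotient $r$ of $f$ satisfies
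$$r=d\ell+\frac{\Xi(f)}{ZN}+O(1),\qquad|(\mathcal L_F-r)f|\le Cd^{2/3}|f| .$$

By rank-one interlacing in (13) and by (14), the second eigenvalue of $\mathcal L_F$ satisfies
$$\lambda_2\ge d\min_{k\in S\cup\{K\}}w_k-Cd^{2/3}\ge r+\eta d .$$
Let $\lambda_1$ be the smallest eigenvalue. Positivity of $(\mathcal L_F-\lambda_1)(\mathcal L_F-\lambda_2)$ gives Temple's inequality,
$$(r-\lambda_1)(\lambda_2-r)\,|f|^2\le|(\mathcal L_F-r)f|^2 .$$
Therefore
$$\lambda(V\setminus F)\ge d\ell+\frac{\Xi(f)}{ZN}-Cd^{1/3}.\tag{15}$$

Given $\sigma\in\Sigma_p$, remove $B$ from $V\setminus P^\sigma$. Then add or remove at most $2N/d$ nodes of $V_K\setminus B$ to reach size $N-c$. The resulting set is admissible, and (12) gives $\Xi(f)=\Xi(f^\sigma)+O(N)$. Now (15) proves (b).

(c) Rank $B$ first, then the outer layers, then the rest of $V_K$, and then all other nodes. The complement of each top-$c$ set is admissible. The claim follows from (15), (12) and (a). ∎

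The last lemma is the usual Lindeberg comparison; compare [5], [6].

**Lemma 7.** *Let $\mathcal C$ be a nonempty deterministic family of at most $4^N$ arrays $(c_{ij})$ with $|c_{ij}|\le C$. Let $G_{ij}$ be independent standard normal variables. Then w.h.p.*
$$\Big|\max_{\mathcal C}\sum_{i<j}(A_{ij}-\bar A_{ij})c_{ij}-\mathbb E\max_{\mathcal C}\sum_{i<j}\bar A_{ij}^{1/2}G_{ij}c_{ij}\Big|\le Cd^{1/3}N .$$

*Proof.* Replace each maximum by $\beta^{-1}\log\sum_{\mathcal C}\exp(\beta\,\cdot)$, at a cost of $CN/\beta$. In each edge variable, the second and third derivatives of this function are $O(\beta)$ and $O(\beta^2)$.

Exchange the variables one at a time. The means agree. The variances differ by $\bar A_{ij}^2$, which contributes $o(N)$ in total. The third absolute moments sum to at most $CdN$. So the expectations differ by at most $CN(\beta^{-1}+\beta^2d)+o(N)$. Take $\beta=d^{-1/3}$.

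Finally, the first maximum has variance at most $CdN$ by the Efron–Stein inequality. ∎

### D. Proofs of the Main Results

We first identify the Gaussian counterpart of $\Xi(f^\sigma)$. For $i,j\in V_K$,
$$(f_i^\sigma-f_j^\sigma)^2=\tfrac12\varphi_K^2(1-\sigma_i\sigma_j).$$
For $i\in V_K$ and $j\in V_k$ with $k\ne K$,
$$(f_i^\sigma-f_j^\sigma)^2=\text{const}+\tfrac12\varphi_K(\varphi_K-2\varphi_k)\,\sigma_i .$$
Set $J_{ij}=-G_{ij}$ on $V_K$, and $z_{ik}=|V_k|^{-1/2}\sum_{j\in V_k}G_{ij}$, where $G_{ji}=G_{ij}$. Then
$$\sum_{i<j}\bar A_{ij}^{1/2}G_{ij}(f^\sigma_i-f^\sigma_j)^2=\kappa\sqrt d\,H_{(0,b)}(\sigma)+G_0+o(N).\tag{16}$$
Here $G_0$ is centered and does not depend on $\sigma$, and the maximum of the error over $\sigma$ is $o(N)$ in expectation. The same $J$ and $z$ serve for all $p\in I$.

Fix a finite $(1/d)$-net of $I$. Since $d$ is fixed, Lemma 7 applies simultaneously to all net points and all pairs of net points.

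*Proof of Theorem 1.* At each net point $p$, Lemma 7, (16) and Proposition 1(a) give
$$\max_{\sigma\in\Sigma_p}\frac{\Xi(f^\sigma)}{ZN}=\sqrt d\,\Lambda(p)+O(d^{1/3}).\tag{17}$$
Lemma 6(a) and (b) then give the formula for $\lambda^*(c)$, with $c/N$ replaced by the nearest net point. The functions $\ell$ and $\Lambda$ are Lipschitz on $I$, by Lemma 1 and the proof of Proposition 1. So this replacement costs $O(1)$.

For $\sigma$ as in Lemma 6(a), the same two bounds give
$$\operatorname{gap}(P)\ge\eta d\,\frac{d_{\rm hm}(P,P^\sigma)}N-Cd^{1/3}.\tag{18}$$
Thus an optimal $P$ satisfies $d_{\rm hm}(P,P^\sigma)\le Cd^{-2/3}N$. ∎

*Proof of Theorem 2.* Take $\delta_1$ and $\varepsilon_0$ from Proposition 1, and set
$$\delta=\min\{\varepsilon_0/2,\ \pi_K\delta_1/7\}.$$
Suppose $d_{\rm hm}(P,P')\le\delta N$, so that $|p-p'|\le\delta$. Replace $p$ and $p'$ by their nearest net points. This changes the right side of (5) by $O(d^{-1/2})$, and for large $d$ we still have $|p-p'|\le\varepsilon_0$. Let $\sigma\in\Sigma_p$ and $\sigma'\in\Sigma_{p'}$ be given by Lemma 6(a).

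If $d_{\rm hm}(P,P^\sigma)$ or $d_{\rm hm}(P',P^{\sigma'})$ exceeds $\delta N$, then (18) implies (5).

Otherwise $\sigma$ and $\sigma'$ differ in at most $3\delta N$ spins, so $R(\sigma,\sigma')\ge1-\delta_1$. Apply Lemma 7 to the family of all such pairs, with coefficients
$$c_{ij}=\frac{(f_i^\sigma-f_j^\sigma)^2}{\kappa}+\frac{(f_i^{\sigma'}-f_j^{\sigma'})^2}{\kappa'},$$
where $f^{\sigma'}$ uses the parameters of $p'$. By (16) and Proposition 1(b),
$$\frac{\Xi(f^\sigma)}{\kappa N}+\frac{\Xi(f^{\sigma'})}{\kappa'N}\le\pi_K\sqrt d\,\big[e(p)+e(p')-\eta(p-p')^2\big]+Cd^{1/3}.$$
On the other hand, Lemma 6 and (17) give
$$\frac Z\kappa\operatorname{gap}(P)\ge\pi_K\sqrt d\,e(p)-\frac{\Xi(f^\sigma)}{\kappa N}-Cd^{1/3},$$
and likewise for $P'$. Adding these two inequalities yields
$$\frac Z\kappa\operatorname{gap}(P)+\frac{Z'}{\kappa'}\operatorname{gap}(P')\ge\pi_K\eta\,(p-p')^2\sqrt d-Cd^{1/3}.$$
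The gaps are nonnegative and $Z/\kappa$ is bounded on $I$, so (5) follows. ∎

*Proof of Corollary 1.* For optimal sets the left side of (5) vanishes, which gives the first statement.

For the second, cut $NI$ into blocks of $\lceil Cd^{-1/12}N\rceil$ consecutive steps. There are at least $\eta d^{1/12}$ full blocks. By the first statement and the triangle inequality, the one-step distances in each block sum to more than $\delta N$.

For the third, cover $NI$ by $\lceil1/\delta\rceil$ windows of length $\delta N$. Two top sets with budgets in the same window are at distance at most $\delta N$. If both have gap at most $t\sqrt d$, then (5) shows that their budgets differ by at most $C(\sqrt t+d^{-1/12})N$. This bounds the number of such budgets. Taking $t$ to be a small constant gives the lower bound on the average gap. The converse is Lemma 6(c). ∎

## III. Discussion

The results separate two scales. At order $d$, the expected degrees determine the optimum and the annealed picture is accurate. Nested sets achieve this order throughout an interval of regular budgets. At order $\sqrt d$, the individual edges matter, and they improve the optimum by $\sqrt d\,\Lambda(p)$.

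No ranking can follow this improvement as the budget changes. Corollary 1 allows the ranking to depend on the whole network, with unlimited computation. It therefore covers every centrality measure and every greedy rule that does not depend on the final budget. The unavoidable loss is of relative order $d^{-1/2}$, but it is a constant fraction of the entire gain over the annealed value.

The mechanism differs from the switching of degree layers in [1]. An optimal configuration responds to a change of budget with a susceptibility bounded away from zero (Lemma 4). Rearranging a small fraction of the nodes supplies only a small susceptibility (Lemma 5). The response must therefore come from a macroscopic rearrangement.

## IV. Conclusion and Future Work

For random networks with independent edges, finitely many expected-degree layers and large fixed mean degree, we obtained the optimal pinning eigenvalue to second order. We also proved chaotic dependence near all but finitely many pinned fractions.

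Several questions remain. The constants $d_0$ and $\delta$ are not computed, and we do not claim that the exponents $1/3$ and $1/12$ are sharp. The proof separates the optimal sets but does not identify their limiting overlap. Configuration models with exact degrees, unbounded power-law tails and small mean degrees are not covered.
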